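# What a multivariate Haar density estimate retains about a time series: Contiguity and critical resolution levels for regenerative processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the full law of the Haar wavelet estimate of the joint density of $d\ge2$ consecutive values of a stationary series, computed from $n$ overlapping vectors with $K$ cells per axis. The processes take values in $[0,1)$ and are regenerative, with exponentially bounded cycle lengths, bounded densities and a uniform component. They include Markov chains of every finite order with transition densities bounded away from zero and infinity. Suppose that two such processes first differ in their $\ell$-dimensional densities, and let $K=n^{\kappa+o(1)}$. Put $\kappa_\ell=0$ for $\ell<2d$ and $\kappa_\ell=(1-1/(\ell-d))/(d-1)$ for $\ell\ge2d$. The two laws of the estimate are mutually contiguous if $\kappa<\kappa_\ell$ and asymptotically singular if $\kappa>\kappa_\ell$. In particular, for $0<\kappa<1/d$ they are contiguous exactly when the $(2d-1)$-dimensional densities agree. The comparison is strong enough to transfer the polynomial tail bounds that give almost sure rates.

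*Keywords:* Density estimation; Haar wavelets; Contiguity; Overlapping vectors; Regenerative processes

*AMS classification:* primary 62G07; secondary 62M10, 60G30

## 1. Introduction

Wavelet density estimation from independent data is well understood; see Donoho et al. (1996) and Giné and Nickl (2009). For time series, a large literature shows that particular estimators behave, under particular losses, much as they would for independent data. Examples are the limit theorems of Robinson (1983) and the risk bounds of Dedecker and Merlevède (2017). Hart (1996) called the phenomenon whitening by windowing. Masry (1997) treated the density of $d$ consecutive observations, which is estimated from overlapping vectors. He proved that linear wavelet estimates attain the independent-data uniform rate almost surely, and that neither the overlap nor the dependence at longer lags affects the leading term of his variance bound.

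Behind such results lies a question that does not refer to any loss function: which features of the process affect the law of the estimate as a whole? Neumann (1998) coupled kernel estimates from weakly dependent and independent samples. Grama and Neumann (2006) proved asymptotic equivalence of nonparametric autoregression and regression. Han and Niles-Weed (2024) proved contiguity results for randomly permuted independent observations with different laws, and Golowich and Vadhan (2022) compared symmetric functions of expander walks with those of independent sequences. These results do not classify the laws of tables of overlapping vectors. For a fixed alphabet, such tables are classical (Whittle, 1955; Billingsley, 1961). Work on sequence assembly asks when a table determines the entire sample path (Dyer et al., 1994; Arratia et al., 1996).

We answer the question for the Haar estimate with $d\ge2$, for the regenerative processes of Condition 1 below, and for resolutions $K=n^{\kappa+o(1)}$ outside a discrete set of critical exponents. Resolutions used for density estimation have $0<\kappa<1/d$. In this range the law of the estimate depends, up to contiguity, on exactly the $(2d-1)$-dimensional density. Thus no reference model built from the $d$-dimensional density alone can describe all these processes, but a Markov chain of order $2d-2$ always suffices. At finer resolutions the higher-dimensional densities become detectable one at a time. For $d=2$, the three-dimensional density is detectable at every $\kappa>0$, and those of dimensions $4,5,6,\dots$ become detectable at $\kappa=\frac12,\frac23,\frac34,\dots$.

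Section 2 fixes notation and recalls two moment formulas. Section 3 states and discusses the results, and Section 4 contains the proofs.

## 2. Haar wavelets and moment formulas

Let $X=\{X_t\}$ be stationary with values in $[0,1)$, and let $f_k$ be the density of $(X_1,\dots,X_k)$. Fix $d\ge2$ and put $K=K(n)=2^{m(n)}$. The *cell* of $x\in[0,1)$ is $\lfloor Kx\rfloor\in[K]=\{0,\dots,K-1\}$.

A *string* $s$ is a finite sequence of points of $[0,1)$, called letters. Its length is $|s|$, and its *word* is the sequence of its cells. A *$k$-window* is a substring of $k$ consecutive letters. The *table* of a string counts, for each $e\in[K]^d$, the $d$-windows with word $e$. We write $u^j$ for a string of $j$ independent uniform letters, and $U_j$ for its law.

Let $T_n$ be the table of $(X_1,\dots,X_{n+d-1})$. The linear Haar estimate of $f_d$ at level $m(n)$ is

$$
\hat f_n(x)=\frac{K^d}{n}\,T_n(\lfloor Kx_1\rfloor,\dots,\lfloor Kx_d\rfloor). \tag{2.1}
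$$

It carries the same information as $T_n$, and it determines the tables at all coarser levels. Thresholded Haar estimates up to this level are functions of $T_n$. So are kernel and smooth wavelet estimates computed from the binned vectors.

The next two formulas are standard diagram formulas (Surgailis, 1984; Giraitis and Surgailis, 1986).

**Charlier polynomials.** Let $Y=(Y_\alpha)$ be a finite family of independent Poisson variables with means $\mu_\alpha$. Put

$$
G(t)=\prod_\alpha(1+t_\alpha/\mu_\alpha)^{Y_\alpha}e^{-t_\alpha},\qquad
\psi_{\alpha_1\dots\alpha_k}=\partial_{t_{\alpha_1}}\cdots\partial_{t_{\alpha_k}}G(0).
$$

Let $\nabla_\alpha$ be the forward difference in coordinate $\alpha$. Since $G(t)$ is the likelihood ratio for the means $\mu+t$, every bounded $\Phi$ satisfies

$$
E[\nabla_{\alpha_1}\cdots\nabla_{\alpha_k}\Phi(Y)]=E[\Phi(Y)\psi_{\alpha_1\dots\alpha_k}]. \tag{2.2}
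$$

Moreover $E\prod_{i\le p}G(t^i)=\exp\sum_\alpha\sum_{|I|\ge2}\mu_\alpha^{1-|I|}\prod_{i\in I}t^i_\alpha$, where $I\subset\{1,\dots,p\}$. Differentiation gives, for a $p\times k$ array of indices,

$$
E\prod_{i=1}^p\psi_{\alpha_{i1}\dots\alpha_{ik}}
=\sum_\pi\prod_{B\in\pi}\mu_B^{1-|B|}\,1\{\text{all indices in }B\text{ are equal}\}. \tag{2.3}
$$

Here $\mu_B$ is the mean attached to the common index. The sum is over partitions of the array whose blocks have at least two entries and at most one entry from each row. In particular,

$$
E\psi_{\alpha_1\dots\alpha_k}^2\le k!\prod_j\mu_{\alpha_j}^{-1}. \tag{2.4}
$$

**Wick products.** For bounded variables $(\xi_j)_{j\in J}$, let $:\!\xi_J\!:$ be the coefficient of $\prod_{j\in J}t_j$ in $e^{\sum t_j\xi_j}/Ee^{\sum t_j\xi_j}$. It has mean zero if $J\ne\emptyset$. For two such families,

$$
E[\,:\!\xi_J\!:\ :\!\tilde\xi_J\!:\,]=\sum_\pi\prod_{B\in\pi}\operatorname{cum}(B), \tag{2.5}
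$$

where $\operatorname{cum}$ is the joint cumulant and every block of $\pi$ meets both families. If primes refer to a second law of the same variables, comparison of the generating functions gives

$$
:\!\xi_J\!:\ =\sum_{I\subset J}c_{J\setminus I}\ :\!\xi_I\!:',\qquad
c_I=\sum_{\pi}\prod_{B\in\pi}[\operatorname{cum}'(B)-\operatorname{cum}(B)]. \tag{2.6}
$$

The last sum is over all partitions of $I$, and $c_\emptyset=1$.

## 3. Critical resolution levels

**Condition 1.** $X$ is the stationary process obtained by concatenating independent, identically distributed strings, called cycles, of random length $\tau\ge1$. For some $c,\varepsilon>0$ and $M<\infty$:

(i) $Ee^{c\tau}<\infty$.

(ii) The law of a cycle is at least $\varepsilon U_1$, as a measure.

(iii) Given $\tau$, any $k$ letters of a cycle have a joint density bounded by $M^k$, for every $k\le\tau$.

Condition 1 gives

$$
\varepsilon^k/E\tau\le f_k\le M^k. \tag{3.1}
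$$

The cycle length is aperiodic by (ii). Kendall's renewal theorem (Meyn and Tweedie, 1993, Chapter 15) therefore shows that $X$ is strongly mixing at a geometric rate.

**Remark 1.** Consider a stationary Markov chain of any order $r$ whose transition density $p$ lies between $2\varepsilon$ and $M/2$. It satisfies Condition 1, by the splitting method of Athreya and Ney (1978) and Nummelin (1978). At each time toss a coin with success probability $\varepsilon$. On success draw a uniform letter, and otherwise draw from $(p-\varepsilon)/(1-\varepsilon)$. Start a cycle at $t$ whenever the coins at $t,\dots,t+r-1$ all succeed. Given this event, the letters and cycle boundaries on the two sides are independent, and (i)–(iii) follow. The same construction covers hidden Markov models whose hidden chain has a one-step Doeblin minorization and whose emission densities are bounded away from zero and infinity.

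Let $X$ and $X'$ be two processes, and let $Q_n$ and $Q_n'$ be the laws of their estimates (2.1). Primes will refer to $X'$. The laws are *mutually contiguous* if $Q_n(A_n)\to0$ is equivalent to $Q_n'(A_n)\to0$ for all sequences of events. They are *asymptotically singular* if $Q_n(A_n)\to0$ and $Q_n'(A_n)\to1$ for some sequence. Define

$$
\kappa_\ell=0\quad(\ell<2d),\qquad
\kappa_\ell=\frac1{d-1}\Big(1-\frac1{\ell-d}\Big)\quad(\ell\ge2d). \tag{3.2}
$$

Then $\kappa_{2d}=1/d$, and $\kappa_\ell$ increases to $1/(d-1)$.

**Theorem 1.** *Let $X$ and $X'$ satisfy Condition 1. Suppose that, for some $\ell\ge2d$,*

$$
f_{\ell-1}=f'_{\ell-1}\ \text{a.e.},\qquad \limsup_{n\to\infty}\frac{\log K}{\log n}<\kappa_\ell .
$$

*Then there are $C<\infty$ and $\theta>0$ such that, for every $b>0$, all $n\ge n_0(b)$ and all events $A$,*

$$
Q_n(A)\le C\,Q_n'(A)^\theta+n^{-b}. \tag{3.3}
$$

*The same holds with the processes interchanged. In particular, the laws are mutually contiguous.*

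The exponent $\kappa_\ell$ is sharp for every pair of processes.

**Theorem 2.** *Let $X$ and $X'$ satisfy Condition 1. Suppose that, for some $\ell\ge1$, the densities $f_\ell$ and $f_\ell'$ differ on a set of positive measure, and that*

$$
\liminf_{n\to\infty}\frac{\log K}{\log n}>\kappa_\ell .
$$

*Then $Q_n$ and $Q_n'$ are asymptotically singular.*

Taking $\ell=2d$ in Theorem 1 and $\ell=2d-1$ in Theorem 2 gives the classification at the resolutions used for estimation.

**Corollary 1.** *Let $X$ and $X'$ satisfy Condition 1, and let $K=n^{\kappa+o(1)}$ with $0<\kappa<1/d$. If $f_{2d-1}=f'_{2d-1}$ a.e., then $Q_n$ and $Q_n'$ are mutually contiguous. Otherwise they are asymptotically singular.*

**Corollary 2.** *Let $X$ satisfy Condition 1, and let $\limsup\log K/\log n<1/d$. Let $X'$ be the stationary Markov chain of order $2d-2$ with transition density $f_{2d-1}/f_{2d-2}$. Let $F_n\ge0$ be arbitrary functions of the table, such as normalized losses of estimators based on it.*

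*(i) $F_n$ is bounded in probability, or converges in probability to a given constant, under $X$ if and only if it does so under $X'$.*

*(ii) There is $b_0$, not depending on the $F_n$, such that $Q_n'(F_n>1)=O(n^{-b_0})$ implies $\limsup F_n\le1$ almost surely under $X$.*

**Remark 2.** For the Besov space $B_{spq}$ with $s>d/p$, the resolution chosen by Masry (1997) has exponent $1/(d+2(s-d/p))$, which lies in $(0,1/d)$. The densities $f_{d+1},\dots,f_{2d-1}$ enter his Condition 1(ii), and he shows that they contribute only lower-order terms to the variance at each point. Corollary 1 shows that, for the Haar estimate, their combined effect over all cells can be detected with error probability tending to zero. No further feature of the process can be detected in this sense.

**Remark 3.** Every threshold occurs. The Markov chain with transition density $1+\frac12\cos(2\pi x_{t-\ell+1})\cos(2\pi x_t)$, $\ell\ge2$, first differs from an independent uniform sequence in dimension $\ell$. For $\kappa\ge1/(d-1)$, Theorem 2 separates any two distinct processes satisfying Condition 1.

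**Remark 4.** A heuristic count explains (3.2). One can chain $\ell-d+1$ observed windows with matching overlaps in about $n(n/K^{d-1})^{\ell-d}$ ways. About $n$ of these chains are true stretches of the series. They stand out when $n$ exceeds the square root of the total, which is the condition $\kappa>\kappa_\ell$. For $\ell<2d$, two overlapping windows already suffice.

**Remark 5.** We do not determine the behavior at $\kappa=\kappa_\ell$. The theorems also do not cover arbitrary strongly mixing processes, or smooth wavelet coefficients computed from unbinned data.

## 4. Derivations

Constants $C$ do not depend on $n$ and may change from line to line; $M$ may also be enlarged. We take $n$ large. A sequence is *negligible* if it is $O(n^{-b})$ for every $b$, and $\delta_n$ denotes such a sequence. Put

$$
\omega=K^{d-1}/n,\qquad r_n=\log^2n .
$$

For measures of uniformly bounded mass, write $\nu_n\preceq\nu_n'$ if $\nu_n(A)\le C\nu_n'(A)^\theta+\delta_n$ for some $C$, some $\theta\in(0,1]$ and all $A$. This relation is transitive. It follows from a bound

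$$
\nu_n(A)\le e^{Cx}\{\nu_n'(A)^\theta+\delta_n\}+Ce^{-x/C},\qquad 1\le x\le r_n. \tag{4.1}
$$

Indeed, put $y=\nu_n'(A)^\theta+\delta_n+e^{-r_n}$ and take $x=\max\{1,\log(1/y)/(2C)\}$.

We first prove Theorem 1. Since finer tables determine coarser ones, we may assume that $K\asymp n^\kappa$ with $0<\kappa<\kappa_\ell$, and that $\kappa>1/d$ if $\ell>2d$. Then $\omega$ decays as a power of $n$. Fix an even integer $L$ with $\omega^{L/6}\le n^{-2}$ for large $n$, and put $L_0=L(d-1)$. A *connector* is a copy of $u^{L_0}$.

The proof uses three lemmas. The first cuts both processes into independent pieces separated by connectors. The second replaces the table by a randomization of a sum of independent vectors. The third bounds the effect of changing the law of one summand.

**Lemma 1.** *Under the assumptions of Theorem 1, $X$ is the stationary concatenation of independent strings $s_ic_i$, where $c_i$ is a connector independent of $s_i$. The "labels" $s_i$ have law*

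$$
\Lambda=aU_{d-1}+aU_d+(1-2a)\Lambda_0 .
$$

*The process $X'$ has such a representation with the same $a\in(0,\frac12)$ and the same rate $\rho=1/(E|s_1|+L_0)$. Moreover:*

*(a) Under $\Lambda_0$ and $\Lambda_0'$, a label satisfies Condition 1(i) and (iii), and its first and last $\ell$-windows are uniform.*

*(b) For $k<\ell$ and bounded $H$, the sum of $H$ over the $k$-windows of a label has the same mean under $\Lambda_0$ and $\Lambda_0'$.*

**Proof.** Keep each cycle boundary independently with probability $\frac12$. The law of the resulting longer cycles is at least $\sum_{j\ge1}(\varepsilon/2)^jU_j$.

Define a *spacer* to be a string

$$
u^\ell\,c_0\,v_1c_1\cdots v_jc_j\,u^\ell
$$

with independent parts. Here $j\ge0$ has probability $(1-2a)(2a)^j$, the $c_i$ are connectors, and the $v_i$ have law $(U_{d-1}+U_d)/2$. Given its length, a spacer is uniform. If $2a\le(\varepsilon/2)^{L_0+d}$, it has length $i$ with probability at most $C(\varepsilon/2)^i$. Choose one $a$ that serves both processes.

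For small $\beta>0$, $\beta$ times the spacer law is at most half the law of a longer cycle. We may therefore generate each longer cycle as a spacer with probability $\beta$, and from a residual law otherwise. The residual law satisfies Condition 1(i) and (iii), with $2M$ in place of $M$. Spacers occur at rate $\beta/(2E\tau)$. Choose $\beta$ and $\beta'$ to make the two rates equal.

The labels are the strings between successive connectors. A *long* label consists of the final $u^\ell$ of one spacer, a geometric number of residual cycles, and the initial $u^\ell$ of the next spacer. Call its law $\Lambda_0$. It is followed by $j$ short labels with probability $(1-2a)(2a)^j$. Hence the labels are independent with law $\Lambda$, the two label rates agree, and (a) holds. The mean lengths under $\Lambda_0$ and $\Lambda_0'$ then agree too.

For $k<\ell$, a $k$-window that is not contained in a long label lies in a spacer, and so is uniform. The measure with density $f_k/\rho$ is thus $1-2a$ times the mean counting measure of $k$-windows under $\Lambda_0$, plus a multiple of $U_k$. Comparing total masses shows that this multiple is the same for both processes. Since $f_k=f_k'$, (b) follows. □

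Fix labels $s_1,\dots,s_N$ of length at least $d-1$, and integers $h\ge L_0$ and $h'\ge0$. Let $T^{\rm path}$ be the table of

$$
u^h\,s_{\pi(1)}c_1\cdots s_{\pi(N)}c_N\,u^{h'},
$$

where $\pi$ is a uniform permutation and the uniform strings are independent.

We compare it with a second table. Take $N-1$ connectors and one special connector $u^{L_0+h'}\#u^h$, where $\#$ is a break that no window may cross. Attach the left ends of the labels to the right ends of the connectors by a uniform bijection. Attach their right ends to the left ends of the connectors by an independent uniform bijection. This produces a union of loops, whose table we call $T^{\rm loop}$.

Let $\mathcal A=[K]^d\cup[K]^{d-1}$, and define $z(s)\in\mathbb Z^{\mathcal A}$ as follows. If $|s|=d-1$, it is the unit vector at the word of $s$. If $|s|\ge d$, each $d$-window contributes $+1$ at its word, and each $(d-1)$-window other than the first and last contributes $-1$ at its word. The intervals of positions occupied by these windows are called *positive* and *negative slots*. In both cases

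$$
\sum_\alpha z_\alpha(s)=1,\qquad \sum_\alpha(|\alpha|+L_0)z_\alpha(s)=|s|+L_0 . \tag{4.2}
$$

**Lemma 2.** *(a) The law of $T^{\rm loop}$ depends on the labels only through $Z=\sum_iz(s_i)$.*

*(b) For fixed $c>0$, uniformly in $cn\le N\le2n$, the labels, $h$, $h'$ and $A$,*

$$
P(T^{\rm path}\in A)\le2P(T^{\rm loop}\in A)+\delta_n,\qquad
P(T^{\rm loop}\in A)\le2P(T^{\rm path}\in A)+\delta_n .
$$

**Proof.** (a) The windows inside labels have table $(Z_e)_{e\in[K]^d}$. No window crosses two junctions. Since the two bijections are independent, the law of the remaining counts depends only on how many labels begin, and how many end, with each word $v\in[K]^{d-1}$. These numbers are $Z_v+\sum_{x\in[K]}Z_{vx}$ and $Z_v+\sum_{x\in[K]}Z_{xv}$.

(b) We exchange strands at repeated words, as in Ukkonen (1992). The determinant that results is a form of the BEST theorem on Eulerian circuits (van Aardenne-Ehrenfest and de Bruijn, 1951).

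Let $\sigma$ map each connector to the next one on its loop. It is a uniform permutation. Conditionally on $\sigma$ being an $N$-cycle, an event of probability $1/N$, the table $T^{\rm loop}$ has the law of $T^{\rm path}$. Let permutations act on $V=\{x\in\mathbb R^N:\sum x_i=0\}$. If $\sigma$ has cycle lengths $l_i$, then $\det_V(I-t\sigma)=\prod_i(1-t^{l_i})/(1-t)$. At $t=1$ this equals $N$ for an $N$-cycle and $0$ otherwise. Thus

$$
P(T^{\rm path}\in A)=E[1_A(T^{\rm loop})\det\nolimits_V(I-\sigma)]. \tag{4.3}
$$

Divide the last $L_0$ letters of connector $i$ into $L$ blocks, with words $w_1(i),\dots,w_L(i)\in[K]^{d-1}$. Given these words, let $g_1,\dots,g_L$ be independent, with $g_t$ uniform among the permutations preserving $w_t$. At block $t$, join the incoming part of connector $i$ to the outgoing part of connector $g_t(i)$. A $d$-window cannot extend beyond both ends of a block, so the table is unchanged.

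The new words are $w_t(g_{t-1}\cdots g_1i)$. They are again independent and uniform, since $w_t$ is independent of the earlier words and permutations. The bijection at the right ends of the connectors remains uniform and independent of the rest. The new configuration of words and attachments therefore has the original law, and $\sigma$ has become $\sigma g_L\cdots g_1$.

Let $\Pi_t=E[g_t\mid w_t]$, the orthogonal projection onto vectors that are constant on the level sets of $w_t$. For every exterior power,

$$
E[\wedge^kg_t\mid w_t]=\wedge^k\Pi_t .
$$

Indeed, both sides annihilate a basis wedge with two indices in one level set. If all indices lie in different level sets, their images are independent and the expectation factorizes. Since $\det(I-R)=\sum_k(-1)^k\operatorname{tr}\wedge^kR$ for any matrix $R$, (4.3) becomes

$$
P(T^{\rm path}\in A)=E[1_A(T^{\rm loop})D],\qquad D=\det\nolimits_V(I-\sigma\Pi_L\cdots\Pi_1).
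$$

As a conditional mean of a variable with values $0$ and $N$, $D$ lies in $[0,N]$. It remains to show that $\frac12\le D\le2$ outside an event of negligible probability.

Put $\mu=N/K^{d-1}\asymp1/\omega$. Let $\mathbf e_v$, $v\in[K]^{d-1}$, be the coordinate vectors, with average $\bar{\mathbf e}$, and set

$$
\Gamma=\sum_{i=1}^N\mathbf e_{w_1(i)}(\mathbf e_{w_2(i)}-\bar{\mathbf e})^{\mathsf T}.
$$

The summands are independent, centered and of norm at most $1$. Also $\|E\Gamma\Gamma^{\mathsf T}\|\le\mu$ and $\|E\Gamma^{\mathsf T}\Gamma\|\le\mu$. Under these conditions the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) states that

$$
P(\|\Gamma\|\ge x)\le2K^{d-1}\exp\{-x^2/(2\mu+2x/3)\}.
$$

Outside an event of negligible probability, therefore, $\|\Gamma\|\le\sqrt\mu\log n$. By the binomial Chernoff bound we may also assume that all level sets of $w_1$ and $w_2$ have at least $\mu/2$ elements. For $x,y\in V$ of the form $x_i=\phi(w_1(i))$ and $y_i=\chi(w_2(i))$, we then have

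$$
|\langle x,y\rangle|=|\phi^{\mathsf T}\Gamma\chi|\le2\mu^{-1/2}(\log n)\|x\|\,\|y\| .
$$

Hence $\|\Pi_2\Pi_1\|_V\le\omega^{1/3}$. Applying this to each of the $L/2$ pairs gives $\|\Pi_L\cdots\Pi_1\|_V\le n^{-2}$. Consequently $|D-1|\le(1+n^{-2})^N-1\to0$. □

**Lemma 3.** *Fix $a_0>0$. Let $Y=(Y_\alpha)_{\alpha\in\mathcal A}$ have independent Poisson coordinates with means $\mu_\alpha=a_0nK^{-|\alpha|}$. There is $C$ such that, for every $b>0$, all $n\ge n_0(b)$ and all $\Phi:\mathbb Z^{\mathcal A}\to[0,1]$,*

$$
n\Big|\int E\Phi(Y+z(s))\,(\Lambda_0'-\Lambda_0)(ds)\Big|\le Cy\log(4/y),\qquad y=E\Phi(Y)+n^{-b}. \tag{4.4}
$$

**Proof.** We use a Poisson–Charlier expansion; compare Barbour (1987).

*Expansion.* Labels longer than $r_n$ make a negligible contribution, and we discard them. For a slot $j$ of $s$, let $\nabla_j$ be the forward difference at its word. Translation by $z(s)$ is the operator

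$$
\prod_{j\ \rm positive}(1+\nabla_j)\prod_{j\ \rm negative}(1+\nabla_j)^{-1}.
$$

Number the negative slots and let $P_i=\prod_{j\ge i}(1+\nabla_j)^{-1}$, so that $P_i=1-\sum_{j\ge i}\nabla_jP_j$. Iterate this identity $k_0$ times, starting from $P_1$. The remainder has at most $r_n^{k_0}$ terms, each a translation composed with $k_0$ differences at negative slots. By (2.2) and (2.4), it contributes $O(nr_n^{k_0}\omega^{k_0/2})$ to (4.4). This is $o(n^{-b})$ for a suitable fixed $k_0$.

Expand the positive factors completely. What remains of $E\Phi(Y+z(s))$ is

$$
\sum_J\pm E[\Phi(Y)\psi_J(s)]. \tag{4.5}
$$

Here $J$ consists of a set of positive slots and a multiset of fewer than $k_0$ negative slots. The sign is determined by the number of negative slots, and $\psi_J(s)$ is the Charlier polynomial indexed by the words in $J$. Sizes $|J|$ count multiplicity.

*Cancellation.* Let $S(J)$ be the set of positions covered by $J$. Two slots are adjacent if they intersect. Call $J$ *local* if it is empty, or if it is connected and $|S(J)|<\ell$.

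Fix a nonempty local pattern covering $k$ positions. The sum of its translates in (4.5) is the sum of a bounded function over the $k$-windows of $s$, possibly omitting the first or last window. By Lemma 1(a) and (b), its integral against $\Lambda_0'-\Lambda_0$ vanishes. The same is true of the empty pattern. There are finitely many local patterns, and each term is at most $2^{|J|}$ in absolute value by (2.2). The restriction $|s|\le r_n$ therefore changes these integrals negligibly.

It remains to bound $E[\Phi(Y)\Psi]$, where

$$
\Psi=n\int_{|s|\le r_n}\ \sum_{J\ \rm nonlocal}\pm\psi_J(s)\,(\Lambda_0'-\Lambda_0)(ds).
$$

We shall prove that

$$
\|\Psi\|_p\le Cp\qquad\text{for even }p\le r_n, \tag{4.6}
$$

with $C$ independent of $k_0$ once $n$ is large.

*Weights.* Put $W(\emptyset)=1$ and

$$
W(J)=K^{-|S(J)|}\prod_{j\in J}\frac{K^{|j|}}n ,
$$

where $|j|$ is the length of slot $j$. A positive slot contributes $K\omega$ to the product, and a negative slot contributes $\omega$. A nonempty $J$ with $i$ positive slots covers at least $d-1+i$ positions. Hence

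$$
W(J)\le n^{-1}\omega^{|J|-1}\qquad(J\ne\emptyset). \tag{4.7}
$$

Let $J$ be nonlocal, with $k=|J|$. If it is disconnected, applying (4.7) to two parts gives $W(J)\le n^{-2}\omega^{k-2}$. If it is connected, then $|S(J)|\ge\ell\ge2d$, which forces $k\ge3$. In that case, when $\kappa<1/d$,

$$
W(J)\le K^{-2d}(K^d/n)^k=n^{-2}(K^d/n)^{k-2}.
$$

When $\kappa>1/d$, we have $K\omega\ge1$, and there are at most $|S(J)|-d+1$ positive slots. Thus

$$
W(J)\le K^{-|S(J)|}(K\omega)^{|S(J)|-d+1}=n^{-1}\omega^{|S(J)|-d}\le n^{-1}\omega^{\ell-d}.
$$

The condition $\kappa<\kappa_\ell$ says exactly that $n\omega^{\ell-d}$ decays as a power of $n$. Using (4.7) for large $k$, we obtain $\eta>0$ such that

$$
W(J)\le n^{-2-2\eta k}\qquad(J\text{ nonlocal},\ k\ge3). \tag{4.8}
$$

Decrease $\eta$ so that also $\omega^{k-2}\le n^{-2\eta k}$ for $k\ge3$.

*Moments.* Fix a label length and a nonlocal $J$. Let $\bar\psi_J$ be the average of $\psi_J(s)$ over labels of that length, under either law. Write $\bar\psi_J^{\,p}$ as an average over $p$ independent labels, and apply (2.3), with one row for each label.

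Fix a partition $\pi$. Let $J_i^-$ consist of the entries of row $i$ whose blocks meet an earlier row, and $J_i^+$ of those whose blocks meet a later row. There are no singleton blocks, so $J_i^-\cup J_i^+=J$. The weight of $\pi$ is $\prod_i\prod_{j\in J_i^-}\mu_j^{-1}$. Given the earlier labels, the required equalities in row $i$ prescribe the cells at all positions in $S(J_i^-)$. By Lemma 1(a), they have probability at most $(M/K)^{|S(J_i^-)|}$.

The contribution of $\pi$ is therefore at most $C^{pk}\prod_iW(J_i^-)$. Reversing the order of the rows gives the same bound with $J_i^+$. So it is at most

$$
C^{pk}\prod_{i=1}^p[W(J_i^-)W(J_i^+)]^{1/2}. \tag{4.9}
$$

Suppose $k\ge3$. Then $W(J_i^-)W(J_i^+)\le n^{-2-2\eta k}$. This follows from (4.7) if both parts are nonempty, and from (4.8) otherwise. There are at most $(pk)^{pk}$ partitions, so

$$
\|n\bar\psi_J\|_p\le(Cpk\,n^{-\eta})^k . \tag{4.10}
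$$

Suppose $k=2$, so that $J$ is disconnected. Then $W(J_i^-)W(J_i^+)\le n^{-2}\omega^{|J_i^-|+|J_i^+|-2}$ in all cases. If $\pi$ has $v\le p$ blocks, then $\sum_i|J_i^-|=\sum_i|J_i^+|=2p-v$, and (4.9) is at most $C^pn^{-p}\omega^{p-v}$. The number of such partitions is at most $v^{2p}/v!\le e^pp^{2p-v}$. Hence

$$
E(n\bar\psi_J)^p\le(Cp)^p\sum_{v\le p}(p\omega)^{p-v}\le2(Cp)^p. \tag{4.11}
$$

A label of length $r$ has at most $(2r)^k$ families $J$ of size $k$, and $k\le r_n+k_0$. The sum of (4.10) over all families with $k\ge3$ therefore tends to zero. By (4.11), the families with $k=2$ contribute at most $Cp$, since label lengths have finite second moments. Families with $k\le1$ are local. This proves (4.6).

Finally, Hölder's inequality gives $|E\Phi(Y)\Psi|\le Cp\,y^{1-1/p}$. Take $p$ to be the least even integer that is at least $\log(4/y)$. It is at most $r_n$ for large $n$, and (4.4) follows. □

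**Proof of Theorem 1.** Fix $L_0\le h\le r_n$ and $0\le h'\le r_n$. All bounds below are uniform in $h$ and $h'$. Put $n_*=n+d-1-h-h'$. For independent labels with law $\Lambda$, the events

$$
E_N=\Big\{\sum_{i\le N}(|s_i|+L_0)=n_*\Big\}
$$

are disjoint. With tables built from the first $N$ labels, define

$$
R_n(A)=\sum_NP(E_N,\,T^{\rm path}\in A),\qquad
\tilde R_n(A)=\sum_N\gamma_NP(E_N,\,T^{\rm loop}\in A),
$$

where $\gamma_N=\sqrt n\,e^{-\rho n}(\rho n)^N/N!$.

Let $1\le x\le r_n$. Stirling's formula gives $\gamma_N\le C$ for all $N$, and $\gamma_N\ge e^{-Cx}$ for $|N-\rho n|\le\sqrt{nx}$. By Bernstein's inequality, the events $E_N$ outside this range have total probability at most $Ce^{-x/C}$. Lemma 2(b) and (4.1) now give

$$
R_n\preceq\tilde R_n\preceq R_n, \tag{4.12}
$$

and likewise for $X'$.

Next we interpolate between the label laws. Let $Z_t$ be the sum of $z(s)$ over a Poisson process of labels with intensity $\rho n\{(1-t)\Lambda+t\Lambda'\}$. Fix $A$. By Lemma 2(a) and (4.2), there is one function $\varphi$ such that

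$$
\tilde R_n(A)=E\varphi(Z_0),\qquad \tilde R_n'(A)=E\varphi(Z_1),\qquad
0\le\varphi(Z)\le\sqrt n\;1\Big\{\sum_\alpha(|\alpha|+L_0)Z_\alpha=n_*\Big\}.
$$

Split off half the intensity of the short labels. This gives $Z_t=Y+Z_t^*$ with independent terms, where $Y$ is as in Lemma 3 with $a_0=a\rho/2$. The term $Z_t^*$ still contains an independent Poisson number of labels of length $d$, with mean $a_0n$. The atoms of this Poisson law are $O(n^{-1/2})$. Hence, for a suitable constant $C_0$, the function

$$
\Phi_t(\zeta)=C_0^{-1}E\varphi(\zeta+Z_t^*)
$$

takes values in $[0,1]$.

Put $y(t)=E\Phi_t(Y)+n^{-b}$. Differentiating the compound Poisson law and applying Lemma 3 gives

$$
\Big|\frac{dy}{dt}\Big|=\rho(1-2a)\,n\Big|\int E\Phi_t(Y+z(s))(\Lambda_0'-\Lambda_0)(ds)\Big|\le Cy\log(4/y).
$$

Integration gives $\log(4/y(0))\ge e^{-C}\log(4/y(1))$. Since $C$ does not depend on $b$, this proves $\tilde R_n\preceq\tilde R_n'$. By (4.12), $R_n\preceq R_n'$.

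It remains to treat the ends of the observed string. Write $R_n^{h,h'}$ to show the dependence on $h$ and $h'$, and identify $Q_n$ with the law of $T_n$. In the representation of Lemma 1, let $h$ be the first time at or after $L_0$ at which a connector ends. Let $h'$ be the number of observed letters after the last complete connector. Both have exponential tails, uniformly in $n$. Given the connector positions, the first $h$ and last $h'$ letters are independent of those in between, and their joint density is at most $M^{h+h'}$. Hence, for $1\le x\le r_n$,

$$
Q_n(A)\le\sum_{L_0\le h\le x}\ \sum_{0\le h'\le x}M^{h+h'}R_n^{h,h'}(A)+Ce^{-x/C}. \tag{4.13}
$$

In the other direction, a connector of $X'$ ends at a given time $h$ with probability $\rho$. Require also that one ends at time $h+n_*$, and that the $h$ labels before and the $h'$ labels after this stretch are short. The letters at both ends of the observed string are then independent and uniform. Thus

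$$
Q_n'(A)\ge\rho(2a)^{h+h'}(R_n')^{h,h'}(A). \tag{4.14}
$$

Together, (4.13), $R_n\preceq R_n'$ and (4.14) give (4.1) for $Q_n$ and $Q_n'$. This proves (3.3). The assumptions are symmetric in the two processes. □

**Proof of Theorem 2.** Since $\kappa_\ell$ is nondecreasing, we may take $\ell$ to be the first dimension in which the densities differ. If $\ell\le d$, the ergodic theorem, applied to the frequency of a suitable dyadic cube, separates the two laws. Assume therefore that $\ell>d$. By coarsening the table, we may assume that $K\asymp n^\kappa$ with $\kappa_\ell<\kappa<1/(d-1)$.

*The statistic.* We use a centered count of chains, analogous to the signed subgraph counts of Bubeck et al. (2016). By Lebesgue's differentiation theorem, there are pairwise disjoint dyadic intervals $I_1,\dots,I_\ell$ such that

$$
\Delta=\int_{I_1\times\dots\times I_\ell}(f_\ell'-f_\ell)\ne0 .
$$

Let $\mathcal X$ be the set of words $x\in[K]^\ell$ whose $i$th cell lies in $I_i$ for every $i$. Put $k=\ell-d+1$. Let $\mathcal J=\{1,k\}$ if $\ell<2d$, and $\mathcal J=\{1,\dots,k\}$ otherwise. Define

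$$
\xi_j(x)=T_n(x_j,\dots,x_{j+d-1}),\qquad \Theta_n=\sum_{x\in\mathcal X}:\!\xi_{\mathcal J}(x)\!:,
$$

where the Wick products are formed under $Q_n$. Then $E\Theta_n=0$. By Chebyshev's inequality it suffices to prove

$$
E'\Theta_n=n\Delta+o(n),\qquad \operatorname{var}\Theta_n+\operatorname{var}'\Theta_n=o(n^2). \tag{4.15}
$$

For $J\subset\mathcal J$, let $S(J)=\bigcup_{j\in J}\{j,\dots,j+d-1\}$. Below, $\lesssim$ allows a factor that is a power of $\log n$ and a negligible additive term.

*Cumulants.* The variable $\xi_j(x)$ is a sum, over $n$ offsets $t$, of indicators that $X_{t+i}$ has cell $x_i$ for all $j\le i<j+d$. Expand a joint cumulant of boundedly many such variables by multilinearity. If the offsets leave a gap longer than $r_n$, every moment factorizes across the gap up to a negligible error, by geometric mixing. The corresponding cumulant is then negligible. The number of other choices of offsets is $\lesssim n$.

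For each of these choices, express the cumulant as a signed sum of products of joint probabilities. Divide the indicators in each probability into *groups* with equal offset. Since the $I_i$ are disjoint, different groups must use disjoint times, or else the probability is zero. Condition 1(iii) gives, under either process,

$$
|\operatorname{cum}(B)|\lesssim n\sum_{\mathcal G}\prod_{G\in\mathcal G}K^{-|S(G)|}\,1\{G\text{ is consistent}\}. \tag{4.16}
$$

The sum is over partitions $\mathcal G$ of $B$ into groups. A group is consistent if its members prescribe the same cells wherever they overlap.

If all variables use the same $x$, the terms with a single group sum to

$$
n_B\,P(X_i\text{ has cell }x_i\text{ for all }i\in S(B)), \tag{4.17}
$$

where $n_B=n-O(1)$ does not depend on the process. The other terms satisfy (4.16) with at least two groups.

*A variance bound.* Let $J\subset\mathcal J$ be nonempty and $|c(x)|\le1$. We claim that under either process, with its own Wick products,

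$$
\operatorname{var}\sum_{x\in\mathcal X}c(x):\!\xi_J(x)\!:\ \lesssim K^{2\ell-|S(J)|}\max_\pi\prod_{B\in\pi}nK^{-|S(B)|}, \tag{4.18}
$$

where $\pi$ ranges over partitions of $J$.

To see this, apply (2.5) and (4.16) to two words $x$ and $\tilde x$. Fix $x$, the blocks and their groups. Let $G_1$ be the part of a group $G$ that belongs to $x$. For $i\in S(J)$, choose a group covering $i$ through $\tilde x$. If this group also covers $i$ through $x$, consistency determines $\tilde x_i$. Otherwise $i\in S(G)\setminus S(G_1)$, and the resulting factor $K^{-1}$ offsets the sum over $\tilde x_i$.

The sum over $\tilde x$ of the group factors is thus at most $K^{\ell-|S(J)|}\prod_GK^{-|S(G_1)|}$. Merging the groups within each block can only increase this product. Every block meets the family belonging to $x$, so the blocks induce a partition of $J$, with one factor $n$ for each block. Summing over $x$ proves (4.18).

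*The case $d<\ell<2d$.* The means of $\xi_1(x)$ and $\xi_k(x)$ agree under the two processes, so the two versions of the Wick product differ by a constant. By (2.6), (4.16) and (4.17),

$$
|E'\Theta_n-n\Delta|\lesssim1+nK^{\ell-2d}.
$$

By (4.18), both variances are $\lesssim n+n^2K^{\ell-2d}$. Since $\kappa>0$, (4.15) follows.

*The case $\ell\ge2d$.* Put $\lambda=n/K^d$. Here $\kappa>1/d$, so $\lambda\le1\le K\lambda=1/\omega$. Every nonempty $B\subset\mathcal J$ satisfies $|S(B)|\ge|B|+d-1$, with equality only when $B$ is an interval.

A term with at least two groups has $\sum_G|S(G)|\ge|B|+2(d-1)\ge|B|+d$. The single-group term (4.17) has $|S(B)|\ge|B|+d$ unless $B$ is an interval. If $B$ is an interval other than $\mathcal J$, that term is the same for both processes, by the minimality of $\ell$. Therefore

$$
|\operatorname{cum}'(B)-\operatorname{cum}(B)|\lesssim\lambda K^{-|B|}\qquad(B\ne\mathcal J).
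$$

For $B=\mathcal J$, the same bound holds after subtracting the difference of the terms (4.17). By (2.6),

$$
|E'\Theta_n-n\Delta|\lesssim1+K^{\ell-k}\lambda=1+n/K,
$$

and the coefficient of $:\!\xi_J(x)\!:'$ in $\Theta_n$ is $\lesssim K^{-(k-|J|)}$ for every nonempty $J$.

Since $K\lambda\ge1$, we have $nK^{-|S(B)|}\le\lambda K^{1-|B|}\le\lambda^{|B|}$. By (4.18), the part of $\Theta_n$ indexed by $J$ has, under $Q_n'$, variance

$$
\lesssim K^{-2(k-|J|)}K^{2\ell-|J|-d+1}\lambda^{|J|}
=K^{d-1}\omega^{-|J|}\le n\,\omega^{-(\ell-d)} .
$$

The same bound holds for $\operatorname{var}\Theta_n$, by taking $J=\mathcal J$. The condition $\kappa>\kappa_\ell$ says that $\omega^{-(\ell-d)}/n$ decays as a power of $n$. This proves (4.15). □

**Proof of Corollary 2.** By (3.1) and Remark 1, $X'$ satisfies Condition 1, and $f'_{2d-1}=f_{2d-1}$. Theorem 1 applies with $\ell=2d$. Part (i) follows from mutual contiguity. For (ii), take $b_0=2/\theta$ and $b=2$ in (3.3), and apply the Borel–Cantelli lemma. □
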